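# Certifying Transparency Wedges: A Short Proof by Opposite Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent deciding whether to publish its policy needs to know whether leading, and whether following, pays more than simultaneous play. Nguyen et al. (2026) showed that the signs of these differences, the *wedges*, classify the pure equilibria of a two-player Policy Transparency Game. They also showed that their algorithm WEDGE-CERTIFY learns the signs with a number of samples that is optimal up to an iterated logarithm. We reprove both results in full. The main simplification is in the lower bound. When one payoff is shifted in two opposite directions, the noise cancels from the product of the two likelihood ratios, and the Cauchy–Schwarz inequality gives the bound. The argument needs no relative entropy, data processing or Wald identity, and it bounds the sample count in probability as well as in expectation. The upper bound follows from a single one-sided estimate per wedge.

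## 1 Introduction

Publishing a decision rule commits its owner, while hiding the rule leaves the owner free to react. When payoffs are observed with noise, an agent must experiment to find out which is better.

Consider two firms that can each publish or hide a pricing rule. If exactly one publishes, it leads and its rival follows. Otherwise they move simultaneously. Nguyen et al. (2026) formalize this as a *Policy Transparency Game* (PTG). Their Theorem 1 reduces the game to four payoff differences, and their Theorem 3 determines how many observations are needed to learn the four signs. Nearly all of the work lies in the second theorem.

The obstacle in its lower bound is adaptivity. The likelihood ratio between the true payoffs and an alternative contains a sum of noise terms, and the learner decides when that sum ends. The standard proofs must average this stopped sum or bound it. We cancel it instead, using a second alternative on the opposite side of the truth. The product of the two likelihood ratios depends only on the sample count, which is the quantity we want to bound.

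### 1.1 Related Work

**Transparency and Endogenous Timing.** The model, the algorithm and the two theorems are due to Nguyen et al. (2026), whose proof of the certification theorem is the only one we know. Comparing leader, follower and simultaneous payoffs in a two-by-two timing game goes back to Hamilton and Slutsky (1990).

**Lower Bounds for Adaptive Sampling.** The shortest standard route, which Nguyen et al. follow, is that of Kaufmann et al. (2016, Lemma 1) and Garivier et al. (2019). It computes the Kullback–Leibler (KL) divergence of the stopped history, applies data processing, and estimates a binary divergence. Degenne and Serré (2026) extend it to e-variables. Bounds in probability commonly use concentration of the likelihood ratio (Mannor and Tsitsiklis, 2004; Degenne and Koolen, 2019) or a censored history (Aronow et al., 2026).

**Opposite Shifts.** We borrow the use of two opposite perturbations from Pfister's (1981) proof of the Mermin–Wagner theorem. Its Cauchy–Schwarz form for a fixed Gaussian vector is known; see Elboim (2024, Section 2). Lemma 1 below is that inequality for an adaptively sampled, stopped run. The likelihood identity behind it is also known: it is the Gaussian case, at tilt 2, of the Wald-type identities in Balsubramani (2026). Hoeffding (1960) already used three distributions to bound the sample size of a sequential test. Our contribution is to use the device in place of the whole KL argument.

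**Anytime Confidence Bounds.** Using one exponential supermartingale per geometric block of times is due to Darling and Robbins (1967); see also Howard et al. (2021). We keep this step from the original proof. Analyzing paired differences is standard in two-armed testing (Kaufmann et al., 2016).

### 1.2 Contributions

First, we derive all three profile-level lower bounds from one identity for the Gaussian density. The only other tools are the inequalities of Cauchy–Schwarz and Markov.

Second, the same argument proves more. The original theorem pairs an upper bound in probability with a lower bound in expectation. We obtain the lower bound in both senses.

Third, we streamline the upper bound. One inequality per wedge gives both its sign and its stopping time, with explicit constants.

We also prove the wedge characterization, since the certification theorem uses it. That proof condenses the original observation and contains no new idea. No result of Nguyen et al. is assumed anywhere.

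### 1.3 Paper Organization

Section 2 fixes the model. Sections 3 and 4 state the two theorems and sketch their proofs. Section 5 compares the arguments and marks the limits of ours. Appendix A contains the complete proofs.

## 2 Model and Preliminaries

### 2.1 Policy Transparency Games

In Stage 1, each player $i\in\{1,2\}$ chooses to be transparent ($t_i=1$) or opaque ($t_i=0$). In Stage 2 they play a finite game, in which a sole transparent player commits first. A selection protocol $\chi$ picks a Stage-2 equilibrium for each profile $t=t_1t_2$. Write $U_i(t)$ for the resulting payoff.

**Definition 1 (Wedges and gaps).** *The leader and follower wedges are*

$$
\begin{aligned}
\ell_1&=U_1(10)-U_1(00), &\qquad f_2&=U_2(10)-U_2(00),\\
\ell_2&=U_2(01)-U_2(00), & f_1&=U_1(01)-U_1(00).
\end{aligned}
$$

*A wedge involves the two profiles in its formula. For $a\in\{00,10,01\}$, the gap $d_a$ is the least magnitude of a wedge involving $a$. Thus $d_{10}=\min\{|\ell_1|,|f_2|\}$, $d_{01}=\min\{|\ell_2|,|f_1|\}$ and $d_{00}=\min\{d_{10},d_{01}\}$.*

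### 2.2 Standing Assumptions

**Assumption 1 (SA1: Consistent selection).** *For both players, $U_i(00)=U_i(11)=:N_i$.*

**Assumption 2 (SA2: Noisy pulls).** *A pull of profile $t$ returns $U_i(t)+\xi_i$ for $i=1,2$, where $\mathbb E[e^{\lambda\xi_i}\mid\text{earlier pulls}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.*

**Assumption 3 (SA3: Parameters).** *The four wedges are nonzero, $\sigma>0$, and $0<\delta<1/4$.*

Let $T_a$ count the pulls of $a$. In view of (SA1), we count a pull of $11$ as a pull of $00$. Our $T_{00}$ and $d_{00}$ are therefore the $N_{\rm sim}$ and $d_0$ of Nguyen et al.

**Definition 2 (Gaussian oracle model).** *An instance is any real payoff table $\theta=(U_i(t))_{i,t}$ satisfying (SA1), and all noise terms are independent $\mathcal N(0,\sigma^2)$. An algorithm may randomize and may pull all four profiles adaptively. It is $\delta$-correct if, on every table with nonzero wedges, it stops and returns their signs with probability at least $1-\delta$.*

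The upper bound uses Ville's (1939) inequality: a nonnegative supermartingale that starts at $1$ ever reaches a level $x>0$ with probability at most $1/x$.

## 3 Two-Player Characterization

**Theorem 1 (Wedge characterization; Nguyen et al., 2026, Theorem 1).** *Under (SA1), the Stage-1 game is*

| | $t_2=0$ | $t_2=1$ |
|---|---|---|
| $t_1=0$ | $(N_1,N_2)$ | $(N_1+f_1,\;N_2+\ell_2)$ |
| $t_1=1$ | $(N_1+\ell_1,\;N_2+f_2)$ | $(N_1,N_2)$ |

1. *For player $i$, transparency is strictly dominant if $\ell_i>0>f_i$, and opacity is strictly dominant if $\ell_i<0<f_i$. She strictly prefers to differ from her opponent if both her wedges are positive, and to match if both are negative.*
2. *Profile $00$ is a Nash equilibrium iff $\ell_1,\ell_2\le0$; profile $11$ iff $f_1,f_2\le0$; profile $10$ iff $\ell_1,f_2\ge0$; and profile $01$ iff $f_1,\ell_2\ge0$. Strict inequalities characterize strict equilibria.*
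3. *The fully mixed equilibria $(\Pr[t_1=1],\Pr[t_2=1])$ form the set $(Z_2\times Z_1)\cap(0,1)^2$. Here $Z_i=\{\ell_i/(\ell_i+f_i)\}$ if $\ell_i+f_i\ne0$, $Z_i=[0,1]$ if $\ell_i=f_i=0$, and $Z_i=\varnothing$ otherwise.*

*Proof Sketch.* A wedge is the gain from differing from the opponent rather than matching. See Appendix A.1. □

## 4 Learning Transparency Choices

We restate the algorithm of Nguyen et al. with its original confidence radius,

$$
r(m)=2\sigma\sqrt{\frac{h(m)}{m}},\qquad h(m)=b+2\log\bigl(1+\lfloor\log_2m\rfloor\bigr),\qquad b=\log\frac{288}{\delta}.
$$

> **Algorithm 1 (WEDGE-CERTIFY).**
>
> In round 1, pull $00$, $10$ and $01$ once each, and declare all four wedges active.
>
> In rounds $2,3,\dots$, while some wedge is active:
> 1. Pull once each profile that an active wedge involves.
> 2. For each active wedge $w=U_i(a)-U_i(00)$, let $\widehat w$ be the corresponding difference of empirical means. If $|\widehat w|>r(T_a)+r(T_{00})$ for the current counts, retire $w$ and record the sign of $\widehat w$.
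>
> Return the recorded signs and the pure equilibria that Theorem 1 assigns to them.

**Theorem 2 (Adaptive wedge certification; explicit form of Nguyen et al., 2026, Theorem 3).** *Assume (SA1)–(SA3).*

**(a)** *With probability at least $1-\delta$, Algorithm 1 stops, returns the correct signs and strict pure equilibria, and satisfies, for all $a\in\{00,10,01\}$,*

$$
T_a\le 2+2K_a\bigl[b+\log(1+\log(1+K_a))\bigr],\qquad K_a=\frac{64\sigma^2}{d_a^2}. \tag{1}
$$

**(b)** *In the Gaussian oracle model, every $\delta$-correct algorithm satisfies, for all $a\in\{00,10,01\}$ and all real $n\ge0$,*

$$
\Pr[\text{it stops with the correct signs and }T_a\le n]\le\sqrt\delta\;e^{nd_a^2/(2\sigma^2)}. \tag{2}
$$

*Consequently,*

$$
\mathbb E[T_a]\ge\frac{\sigma^2}{27\,d_a^2}\log\frac1\delta. \tag{3}
$$

**Recovering the original rates.** We have $b\le6\log(1/\delta)$, and $1+\log(1+64x)\le6(1+\log(1+x))$ for $x\ge0$. So (1) gives

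$$
T_a\le 2+O\!\left(\frac{\sigma^2}{d_a^2}\left[\log\frac1\delta+\log\Bigl(1+\log\Bigl(1+\frac{\sigma^2}{d_a^2}\Bigr)\Bigr)\right]\right).
$$

The original statement leaves the additive constant implicit. It is absorbed when $d_a=O(\sigma)$, and it cannot be dropped in general because the algorithm pulls each of the three profiles at least twice. Summing (1) and (3) over $a$ gives the certificate complexity

$$
\Theta\bigl(\sigma^2(d_{00}^{-2}+d_{10}^{-2}+d_{01}^{-2})\log(1/\delta)\bigr),
$$

up to the iterated logarithm and those six pulls.

*Proof Sketch.* For (a), take a wedge $w>0$. With high probability its estimate in round $m$ always exceeds $w-2r(m)$. This rules out a negative verdict, and it forces a positive one once $4r(m)\le w$.

For (b), shift one payoff at $a$ by $\pm\Delta$, with $\Delta$ just above $d_a$. The three likelihoods of any finished run satisfy $p^2=e^{T_a\Delta^2/\sigma^2}p_+p_-$. One shift reverses a sign, so under it the original answer has probability at most $\delta$. Cauchy–Schwarz then gives (2). Appendices A.2 and A.3 give the full proofs. □

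## 5 Examples and Scope

**Battle of the Sexes.** In the example of Nguyen et al., $\ell_i=4/3$ and $f_i=1/3$, so every gap is $1/3$. By (2), for any $\delta$-correct algorithm each count $T_a$ exceeds $3\sigma^2\log(1/\delta)$ with probability at least $1-\delta-\delta^{1/3}$. A bound on the mean alone would allow most runs to be short.

**Comparison of the proofs.** The table lists what each step uses.

| Step | Original proof | This proof |
|---|---|---|
| Adaptive sampling and stopping | KL decomposition at a stopping time, which rests on Wald's identity or truncation | A pointwise identity of densities |
| From correctness to sample counts | Data processing and an estimate of binary KL | Cauchy–Schwarz and Markov |
| Concentration | Six two-sided bounds, each indexed by a profile's own pulls | Four one-sided bounds, indexed by rounds |

The main saving is in the first two rows. The upper bound still uses Ville's inequality and a dyadic union bound.

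**The leading constant.** Unequal shifts recover the asymptotic constant of the KL method. Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density and let $0<\varepsilon<1$. Then

$$
\varphi(x)=e^{\varepsilon\Delta^2/(2\sigma^2)}\,\varphi(x-\Delta)^{\varepsilon/(1+\varepsilon)}\,\varphi(x+\varepsilon\Delta)^{1/(1+\varepsilon)}.
$$

Use this identity in Appendix A.3, with $\Delta$ in the sign-reversing direction and Hölder's inequality in place of Cauchy–Schwarz. The right side of (2) becomes $\delta^{\varepsilon/(1+\varepsilon)}e^{\varepsilon nd_a^2/(2\sigma^2)}$. At $n=2(1-\varepsilon)\sigma^2d_a^{-2}\log(1/\delta)$ this equals $\delta^{\varepsilon^3/(1+\varepsilon)}$. Hence $\mathbb E[T_a]\ge(2-o(1))\sigma^2d_a^{-2}\log(1/\delta)$ as $\delta\to0$.

**Limits.** The exact cancellation uses Gaussian noise. That is the setting of the original converse, but the KL lemma also applies to other noise families. Like the original, our converse concerns payoff tables, and it does not assert that each shifted table comes from a game under a prescribed protocol.

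## 6 Conclusion

The lower bound for wedge certification follows from the identity $(x-\Delta)^2+(x+\Delta)^2=2x^2+2\Delta^2$. Because this holds for each observation, the learner's sampling and stopping rules need no analysis. Together with a one-sided estimate for each wedge, it proves the certification theorem of Nguyen et al. and adds a lower bound in probability.

## A Full Proofs

### A.1 Proof of Theorem 1 (Wedge Characterization)

By (SA1), player $i$ earns $N_i$ whenever she matches her opponent. By Definition 1, differing adds $\ell_i$ against an opaque opponent and $f_i$ against a transparent one. This gives the table.

Differing is therefore a best response iff the relevant wedge is nonnegative, and matching is a best response iff it is nonpositive. The best response is unique iff the wedge is nonzero. Applied to one player this is part 1, and applied to both it is part 2.

If the opponent is transparent with probability $x$, transparency earns $N_i+(1-x)\ell_i$ and opacity earns $N_i+xf_i$. These are equal iff $x\in Z_i$. A fully mixed profile is an equilibrium iff both players are indifferent, which is part 3. □

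### A.2 Proof of Theorem 2(a) (Upper Bound)

Fix a wedge $w=U_i(a)-U_i(00)$. The test and (SA2) are symmetric under a change of sign, so assume $w>0$. Let $\tau\le\infty$ be the round in which $w$ is retired. Both $a$ and $00$ are pulled once in every round up to $\tau$. Hence the estimate $\widehat w_m$ in round $m\le\tau$ averages $m$ paired differences, and for $m\ge2$ the test is $|\widehat w_m|>2r(m)$.

**One-sided estimate.** We claim that, with probability at least $1-\delta/4$,

$$
\widehat w_m>w-2r(m)\qquad\text{in every round }m\le\tau. \tag{4}
$$

Put $S_m=m(w-\widehat w_m)$ and $S_0=0$. Each round adds two signed noise terms to $S_m$, and the first $m-1$ rounds determine whether $m\le\tau$. Applying (SA2) twice per round shows that, for any fixed $\lambda$, the process $\exp(\lambda S_m-\lambda^2\sigma^2m)$ stopped at $\tau$ is a supermartingale starting at $1$.

For $k\ge0$, put $h_k=h(2^k)$ and $\lambda_k=\sigma^{-1}\sqrt{h_k/2^k}$. If (4) fails at some $m\in[2^k,2^{k+1})$, then $S_m\ge4\sigma\sqrt{2^kh_k}$, and so

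$$
\lambda_kS_m-\lambda_k^2\sigma^2m\ge4h_k-2h_k\ge h_k.
$$

By Ville's inequality this has probability at most $e^{-h_k}=\delta/(288(k+1)^2)$. These probabilities sum to less than $\delta/4$, which proves the claim. With probability at least $1-\delta$, (4) or its mirror image therefore holds for all four wedges. We work on that event.

**Correctness and stopping.** By (4), $\widehat w_m>-2r(m)$, so $w$ is never recorded as negative. If $2\le m<\tau$, then

$$
w-2r(m)<\widehat w_m\le2r(m).
$$

Thus $w<4r(m)$, that is, $m<Kh(m)$ with $K=64\sigma^2/w^2$.

**Sample bounds.** It remains to solve $m<Kh(m)$. Note that $b>7$, so $1+3\log b\le b$. The crude estimate

$$
h(m)\le b+2\log m\le b+4(\sqrt m-1)\le b\sqrt m
$$

gives $m<(Kb)^2$. Therefore

$$
1+\log_2m\le1+3\log b+3\log(1+K)\le b\,(1+\log(1+K)).
$$

Substituting this into $h(m)$ and using $2\log b\le b$ yields

$$
m<2K\bigl[b+\log(1+\log(1+K))\bigr].
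$$

This holds whenever $2\le m<\tau$, so $\tau$ is at most $2$ plus the right side, which is increasing in $K$. For each of the three profiles, the final count is the largest $\tau$ among the wedges involving it. This proves (1). The algorithm thus stops with four correct signs, and Theorem 1 gives the strict pure equilibria. □

### A.3 Proof of Theorem 2(b) (Lower Bound)

**Lemma 1 (Opposite shifts).** *In the Gaussian oracle model, obtain $\theta^\pm$ from $\theta$ by adding $\pm\Delta$ to one player's payoff at $a$ (at both $00$ and $11$ if $a=00$). For any algorithm, let $B$ be a measurable set of finished runs with $T_a\le n$. Then*

$$
P_\theta(B)\le e^{n\Delta^2/(2\sigma^2)}\sqrt{P_{\theta^+}(B)\,P_{\theta^-}(B)}.
$$

*Proof.* A finished run consists of the algorithm's random seed and its observations $y_1,\dots,y_T\in\mathbb R^2$. The seed and the observations so far determine each pulled profile $t^s$, the decision to stop, and the output, by rules that do not depend on the table. Finished runs therefore have density

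$$
p_\theta=\prod_{s=1}^{T}\prod_{j=1}^{2}\varphi\bigl(y_{s,j}-\theta_j(t^s)\bigr),
$$

where $\varphi$ is the $\mathcal N(0,\sigma^2)$ density. The reference measure is the law of the seed times Lebesgue measure on $\bigsqcup_{T\ge0}\mathbb R^{2T}$, and it is the same for all tables.

The shifts affect exactly $T_a$ factors. Since $\varphi(x)^2=e^{\Delta^2/\sigma^2}\varphi(x-\Delta)\varphi(x+\Delta)$, we have

$$
p_\theta=e^{T_a\Delta^2/(2\sigma^2)}\sqrt{p_{\theta^+}\,p_{\theta^-}}.
$$

Bound $T_a$ by $n$, integrate over $B$, and apply Cauchy–Schwarz. □

**Bound in probability.** Let $B$ be the event that the algorithm stops, returns the signs of $\theta$, and has $T_a\le n$. Choose a wedge of magnitude $d_a$ involving $a$. Apply Lemma 1 to that wedge's player, with any $\Delta>d_a$ that is not the magnitude of a wedge.

Both shifted tables satisfy (SA1) and have nonzero wedges. In one of them the chosen wedge has changed sign, so $B$ has probability at most $\delta$ there. In the other, $B$ has probability at most $1$. Hence

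$$
P_\theta(B)\le\sqrt\delta\,e^{n\Delta^2/(2\sigma^2)},
$$

and letting $\Delta\downarrow d_a$ proves (2).

**Bound in expectation.** Take $n=\sigma^2\log(1/\delta)/(3d_a^2)$, so that the right side of (2) is $\delta^{1/3}$. The algorithm stops with the correct signs with probability at least $1-\delta$. Since $\delta<1/4$,

$$
P_\theta(T_a>n)\ge1-\delta-\delta^{1/3}>0.75-0.63>\tfrac19.
$$

Markov's inequality gives $\mathbb E_\theta[T_a]\ge n/9$, which is (3). □
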